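# The threshold attainable with K test points in the Weiss-Weinstein family: large-sample analysis of a single tone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best Bayesian lower bound of the Weiss-Weinstein family whose generating function uses at most $K$ linear measurements of the data, for instance $K$ test points, is determined up to logarithmic factors. The measurements may be chosen adaptively and combined in any nonlinear way. The model is a single tone of known complex amplitude in white Gaussian noise, with a uniform prior on less than one period, $N\to\infty$ samples, and an output signal to noise ratio (SNR) of order $\ln N$. The best such bound leaves the Cramér-Rao bound at the output SNR $4\ln N+2\ln K+O(\ln\ln N)$, whereas the true threshold is $6\ln N+O(\ln\ln N)$. Thus a fixed number of test points loses at least 1.76 dB asymptotically, and $N^{1-o(1)}$ are needed to remove the loss. For every $K$, the optimal threshold is attained in the class of Chaumette, Renaux and El Korso. In the same setting, data-independent weights do not improve their modified Weiss-Weinstein and Bobrovsky-Zakai bounds beyond the classical ones, to first order, and their conjecture on the ordering of large-error bounds is false.

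## I. Introduction

In a nonlinear estimation problem, the minimum mean square error (MMSE) typically follows the Cramér-Rao bound at high SNR and leaves it abruptly at a threshold. Locating that threshold without computing the posterior mean is the main purpose of "large-error" Bayesian lower bounds. The Weiss-Weinstein family (WWF) [2] produces one such bound from each function with zero posterior mean. The family contains the MMSE itself, so its value depends on what can be achieved with *simple* generating functions.

Historically, simplicity has meant evaluating the likelihood at a few test points. The Bobrovsky-Zakai bound (BZB) [4] uses one likelihood ratio and the Weiss-Weinstein bound (WWB) [3] uses two. Later constructions add test points and derivatives [6], apply integral transforms [7], or let the test points depend on the parameter [8]. Chaumette, Renaux and El Korso [1] keep a single shift and introduce a free weight $q(x,\theta)$. They obtain a modified WWB and BZB whose limiting form is the Bobrovsky-Mayer-Wolf-Zakai bound (BMZB) [5], with the aim of gaining tightness in the threshold region. In their single tone experiments, however, none of the weights tried moved the threshold. This leaves open how much a better weight, or a different generating function of the same cost, could gain.

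The closest earlier results concern particular estimators and particular bounds. The relation between outliers and the detection of orthogonal signals is classical [10, Ch. 8], [18], as is the resulting threshold constant 6 (see [11, Sec. 2]). Merhav [11] observed, for delay estimation, that the classical WWB and the maximum likelihood estimator have different transition points. We know of no earlier limit that applies to all generating functions of a given cost and is sharper than the MMSE.

In the present paper we establish such a limit and show that it is attained. We use the single tone model of [1], with known complex amplitude and a uniform prior on less than one period. We let $N\to\infty$ with an output SNR of order $\ln N$. The main contribution (Proposition 1) is an upper bound on every member of the WWF whose generating function makes at most $K$ adaptive linear measurements of the data. Up to logarithmic factors, such a bound cannot exceed the Cramér-Rao bound plus the error probability of $K+1$ orthogonal signals. Conversely (Proposition 2), an explicit weight attains this value in the class of [1]. That direction carries the multiple-hypothesis reduction of the Ziv-Zakai literature [12], [13] over to this class.

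Last, we determine the best data-independent weights to first order (Proposition 3), and we disprove the conjecture that concludes [1] (Proposition 4). The logarithmic factors are not optimized, and the asymptotic statements make no numerical claim at small $N$.

## II. Bounds of the Weiss-Weinstein family with K queries

We identify $\mathbb C^N$ with $\mathbb R^{2N}$, with inner product $\langle v,w\rangle=\operatorname{Re}\{v^Hw\}$. Subspaces and dimensions are real, and $\Pi_V$ is the orthogonal projector onto $V$. The standard Gaussian measure is $\gamma$, and $Q$ is the standard normal tail function.

### A. Definitions and Assumptions

We assume that:

- **A1)** $x=\alpha(1,e^{j2\pi\theta},\dots,e^{j2\pi(N-1)\theta})^T+n$, where $\alpha\ne0$ is known and $n$ is circular white Gaussian noise of known variance $\sigma_n^2$, independent of $\theta$. The output SNR is $\lambda=N|\alpha|^2/\sigma_n^2$.
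- **A2)** $\theta$ is uniform on $\Theta=[0,b]$, where $0<b<1$ is fixed.
- **A3)** $N\to\infty$ and $\beta_1\ell\le\lambda\le\beta_2\ell$, where $\ell=\ln N$ and $0<\beta_1<\beta_2$ are arbitrary fixed numbers.

Under A3), statements hold for all sufficiently large $N$. The positive constant $C$ may change from line to line. It depends only on $b,\beta_1,\beta_2$, as do the $o(1)$ terms unless a particular weight has been fixed. Section V explains why $b=1$ is excluded.

After scaling and rotation, the observation becomes
$$
y=au_\theta+z,\qquad a=\sqrt{2\lambda},\qquad u_\theta=N^{-1/2}(e^{j2\pi k\theta})_{k=0}^{N-1},\qquad z\sim\gamma .
$$
Let $P_\theta$ be the law of $y$ given $\theta$, with expectation $E_{y|\theta}$ and $L^2$ norm $\|\cdot\|_\theta$. The Fisher information is
$$
c=a^2\|u'_\theta\|^2=\tfrac{4\pi^2}{3}(N-1)(2N-1)\lambda .
$$
Under A3), it is of order $N^2\ell$. We also need the error exponent of $e^\nu$ orthogonal signals [10]:
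$$
F(\lambda,\nu)=\begin{cases}\lambda/2-\nu,&0\le\nu\le\lambda/4,\\ (\sqrt\lambda-\sqrt\nu)^2,&\lambda/4\le\nu\le\lambda,\\ 0,&\nu\ge\lambda.\end{cases}\tag{1}
$$
This function is nondecreasing in $\lambda$. In $\nu$, it is nonincreasing and 1-Lipschitz.

### B. Background on covariance inequality

Call $\psi(y,\theta)$ *admissible* if $0<E[\psi^2]<\infty$ and $E[\psi\mid y]=0$. The WWF consists of the bounds [2]
$$
\mathrm{MMSE}\ \ge\ B(\psi)=\frac{E[\theta\psi]^2}{E[\psi^2]},\qquad\psi\text{ admissible}.\tag{2}
$$
For our model, the class of [1] is generated by
$$
\psi_q^h(y,\theta)=\frac{p(y|\theta+h)}{p(y|\theta)}\,q(y,\theta+h)1_\Theta(\theta+h)-q(y,\theta)1_\Theta(\theta-h).\tag{3}
$$

### C. Proposed measure of cost

A *$K$-query scheme* is a list of Borel maps $v_k:\mathbb R^{k-1}\to\mathbb R^{2N}$, $1\le k\le K$. Its answers are
$$
\zeta_k=\langle y,v_k(\zeta_1,\dots,\zeta_{k-1})\rangle .
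$$
We say that $\psi$ has *cost at most $K$* if, for every $\theta$, the function $\psi(\cdot,\theta)$ is a Borel function of the answers of some $K$-query scheme. The scheme may depend on $\theta$. The count is a worst-case count, and the processing of the answers is unrestricted. Since
$$
\ln\frac{p(y|\theta')}{p(y|\theta)}=a\langle y,u_{\theta'}-u_\theta\rangle,\qquad
\frac{\partial^k\ln p(y|\theta)}{\partial\theta^k}=a\langle y,u_\theta^{(k)}\rangle,\tag{4}
$$
each likelihood ratio and each derivative of the log-likelihood costs one query.

Let $\mathrm B_K$ be the supremum of $B(\psi)$ over admissible functions of cost at most $K$. Let $\mathrm{BLB}_K$ be the same supremum restricted to functions of the form (3). The choice $\psi=\theta-E[\theta\mid y]$ shows that
$$
\mathrm{BLB}_K\le \mathrm B_K\le \mathrm B_{2N}=\mathrm{MMSE}.
$$

## III. The best bound of cost K and its relationship with the single-shift class

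### A. Case of an arbitrary generating function

**Proposition 1.** If A1)–A3) hold, then, uniformly in $1\le K\le2N$,
$$
\sqrt{\mathrm B_K}\ \le\ \frac{1+o(1)}{\sqrt c}+C\ell^5e^{-F(\lambda,\ln K)/2}.\tag{5}
$$

*Proof:* see Appendices A, B and C.

The proof uses the projection interpretation of (2), familiar from [2], [7], in the reverse direction. We construct one function $\hat\theta(y)$ whose error is small *after conditioning on any $K$ queries*. A generating function of cost $K$ sees only this conditional error. The function $\hat\theta$ need not be a good estimator, which is why (5) can lie far below the MMSE.

### B. Case of a single shift with a data-dependent weight

Suppose that $M=K+1\le bN$, and set $h=\lfloor bN/M\rfloor/N$. Every point of $[0,Mh)$ is uniquely of the form $\theta_i=\theta_0+ih$, with $0\le\theta_0<h$ and $0\le i<M$. Define
$$
\bar\theta=\frac{\sum_{k<M}\theta_k\,p(y|\theta_k)}{\sum_{k<M}p(y|\theta_k)},\qquad
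q(y,\theta_i)=\sum_{k<i}(\theta_k-\bar\theta)\frac{p(y|\theta_k)}{p(y|\theta_i)},\tag{6}
$$
and set $q=0$ outside $[0,Mh)$. Let $P_e(M)$ be the minimum error probability for $M$ equiprobable orthogonal signals of norm $a$ in standard Gaussian noise.

**Proposition 2.** Assume A1) and A2).

- If $2\le K+1\le bN$, the weight (6) gives an admissible $\psi_q^h$ of cost at most $K$, and at every SNR
$$
B(\psi_q^h)\ge\frac{b^2}{96}P_e(K+1).\tag{7}
$$
- If A3) holds as well, then, uniformly in $1\le K\le2N$,
$$
\mathrm{BLB}_K\ge\max\left\{\frac{1-o(1)}c,\ \frac{e^{-F(\lambda,\ln K)}}{C\ell}\right\}.\tag{8}
$$

*Proof:* see Appendix D.

Consequently, under A1)–A3), $\mathrm B_K\le C\ell^{11}\,\mathrm{BLB}_K$. At every cost, the class of [1] is optimal in the whole WWF up to a logarithmic factor.

## IV. Examples of bounds with limited cost

### A. Cost of existing Bayesian bounds

By (4), the BZB and the BMZB with a weight $q(\theta)$ have cost at most 1, and the WWB has cost at most 2. A matrix form of the covariance inequality is a supremum of (2) over linear combinations of generating functions. Proposition 1 therefore covers:

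- the Reuven-Messer bound with $m$ shifts, with $K=m$;
- the WWB with $m$ shifts and any number of exponents, with $K=2m$;
- the Bayesian Bhattacharyya and Abel bounds [6], with one further query per order of derivative;
- test points that depend on $\theta$, as in [8], or on likelihood ratios already computed.

Bounds built from a continuum of test points, or from posterior expectations as in [9], need not have small cost. Proposition 1 does not prevent them from being tight.

### B. Modified Weiss-Weinstein and Bobrovsky-Zakai lower bounds

Let $q\in L^2(\Theta)$ be a real, data-independent weight, and put $L_\pm=p(y|\theta\pm h)/p(y|\theta)$. The modified bound $\mathrm{WWB}_q^{h,s}$ of [1] is generated by
$$
L_+^{s}\,q(\theta+h)1_\Theta(\theta+h)-L_-^{1-s}\,q(\theta)1_\Theta(\theta-h).\tag{9}
$$
We give it the value zero if (9) vanishes. Its supremum over $0<|h|<b$ and $0<s<1$ is $\mathrm{WWB}_q$. Its supremum over $h$ at $s=1$ is $\mathrm{BZB}_q$. The choice $q=1$ gives the WWB and the regularized BZB of [1].

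**Proposition 3.** If A1)–A3) hold, then
$$
\sup_q\mathrm{WWB}_q\sim\mathrm{WWB}\sim\max\left\{\frac1c,\frac{2b^2}{27}e^{-\lambda}\right\},\qquad
\sup_q\mathrm{BZB}_q\sim\mathrm{BZB}\sim\max\left\{\frac1c,\frac{4b^2}{27}e^{-4\lambda}\right\}.
$$
Here the suprema range over data-independent weights, and $\sim$ means that the ratio tends to one.

*Proof:* see Appendix E.

It is conjectured in [1] that, when two large-error bounds have nonzero limiting forms, the one with the tighter limiting form in the asymptotic region is also tighter in the threshold region. To test this, call *bump on $[\tau,\tau+w]$* the weight equal to $\sin^2(\pi(\theta-\tau)/w)$ on that interval and zero elsewhere. Let $q_A$ be the bump on $[7b/16,9b/16]$, and let $q_B$ be the bump on $[9b/10,b]$.

**Proposition 4.** Under A1) and A2), the limiting forms satisfy $\mathrm{BMZB}_{q_A}>\mathrm{BMZB}_{q_B}>0$ at every SNR, and their ratio tends to $5/4$ as $c\to\infty$. Nevertheless, if $\lambda=\beta\ln N$ with $0<\beta<2$ fixed, then for large $N$
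$$
\mathrm{WWB}_{q_B}\ge\tfrac43\,\mathrm{WWB}_{q_A}.
$$
Both bounds are then of order $N^{-\beta}$, far above $1/c$ and far below the prior variance. The same reversal holds for the modified BZBs when $0<\beta<1/2$.

*Proof:* see Appendix E.

## V. Application to threshold prediction

### A. The threshold of the best bound of cost K

**Corollary.** Assume A1)–A3). Let $1\le K\le2N$ and $\lambda_K=4\ln N+2\ln K$.

- If $\lambda\le\lambda_K-\ln\ln N$, then $c\,\mathrm{BLB}_K\to\infty$ and $c\,\mathrm B_K\to\infty$.
- If $\lambda\ge\lambda_K+23\ln\ln N$, then $c\,\mathrm{BLB}_K\to1$ and $c\,\mathrm B_K\to1$.
- If $\lambda=\beta\ln N$ with $4<\beta<6$ fixed, then
$$
\frac{\mathrm B_K}{\mathrm{MMSE}}=N^{o(1)}\max\left\{\frac KN,\ N^{\beta/2-3}\right\}.\tag{10}
$$

*Proof:* The first line of (1) applies at both $\lambda_K-\ln\ell$ and $\lambda_K+23\ln\ell$. In the first case, monotonicity gives $F\le2\ell-\frac12\ln\ell$, so (8) yields $c\,\mathrm{BLB}_K\ge\sqrt\ell/C$. In the second case, $c\,\ell^{10}e^{-F}\le C/\sqrt\ell$, and (5) and (8) give the claim. In the third case, (5) and (8) give $\mathrm B_K=N^{o(1)}\max\{N^{-2},KN^{-\beta/2}\}$. Dividing by the value at $K=2N$ gives (10). ∎

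### B. Comparisons and analysis

The table gives, up to $O(\ln\ln N)$, the output SNR at which each bound leaves $1/c$.

| Bound | Threshold | Limiting loss |
|---|---|---|
| Modified BZB, best $q(\theta)$ | $\frac12\ln N$ | 10.79 dB |
| Modified WWB, best $q(\theta)$ | $2\ln N$ | 4.77 dB |
| Best bound of fixed cost $K\ge1$ | $4\ln N$ | 1.76 dB |
| Best bound of cost $K=\lceil N^\kappa\rceil$, $0\le\kappa\le1$ | $(4+2\kappa)\ln N$ | $10\log_{10}\frac3{2+\kappa}$ dB |
| MMSE | $6\ln N$ | 0 dB |

Note that:

- For $K=1$, the weight (6) is proportional to $L_-/(1+L_-)$ on $[h,2h)$. Using it in place of the Weiss-Weinstein weight $L_-^{1-s}$ gains 3 dB asymptotically. Any further fixed gain in dB requires a number of queries that grows as a power of $N$.
- The numerical example of [1] has $b=1$. The two ends of the prior then carry the same signal. Formula (21) below remains valid, and with $q=1$, $s=1/2$, $h=1-c^{-1/2}$ it gives $\mathrm{MMSE}\ge c^{-1/2}/(8e^{1/4})$ whenever $c\ge4$. Thus the MMSE does not approach $1/c$ at high SNR. Assumption A2) removes this endpoint ambiguity.

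## VI. Conclusion

For a single tone under A1)–A3), the best bound of the WWF that uses $K$ adaptive linear queries has threshold $4\ln N+2\ln K+O(\ln\ln N)$. The class of [1] attains this threshold with data-dependent weights. Data-independent weights leave the WWB and the BZB unimproved to first order, and the order of limiting forms does not determine the order in the threshold region. The exact second-order term of the threshold, and the extension to unknown phase or vector parameters, remain open.

## VII. Appendix

We first record some elementary facts. Let $|h|_\circ$ be the distance from $h$ to the integers, and put
$$
r(h)=\langle u_\theta,u_{\theta+h}\rangle=\frac1N\sum_{k<N}\cos2\pi kh,\qquad
\mu(h)=a^2\|u_{\theta+h}-u_\theta\|^2=4\lambda(1-r(h)).
$$
For $N\ge2$,
$$
|u_\theta^Hu_{\theta+h}|\le\frac1{2N|h|_\circ},\qquad 1-r(h)\ge\min\{N^2|h|_\circ^2,\tfrac14\}.\tag{11}
$$
The first inequality follows from the geometric sum. For the second, use $1-\cos v\ge2v^2/\pi^2$ on $[-\pi,\pi]$ when $N|h|_\circ\le1/2$. Otherwise use
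$$
r(h)=\frac1{2N}+\frac{\sin((2N-1)\pi h)}{2N\sin\pi h}\le\frac34 .
$$
The norms of the derivatives of $u_\theta$ do not depend on $\theta$. They satisfy $\|u'\|\le2\pi N$ and $\|u''\|\le2\pi N\|u'\|$. Also $\mu(h)\le ch^2$. Termwise expansion gives $\mu(h)\sim ch^2$ and $|r'(h)|\sim\|u'\|^2|h|$, uniformly as $Nh\to0$.

Set $R=\lceil\ell^2\rceil$ and $d=\ell^3/N$. Let $\mathcal G$ be the set of integer multiples of $1/(NR)$. Parseval's identity gives
$$
\sum_{\varphi\in\mathcal G\cap[0,1)}\langle v,u_\varphi\rangle^2\le R\|v\|^2 .\tag{12}
$$
A grid point $\varphi_\theta$ nearest to $\theta$ satisfies $\|u_{\varphi_\theta}-u_\theta\|\le\pi/R$.

### A. Conditional expectations given a few queries

For a subspace $V$ and a bounded function $f$, define
$$
\mathcal A_Vf(y)=\int f(\Pi_Vy+\Pi_{V^\perp}z)\,d\gamma(z).
$$
The next lemma is standard. Gaussian conditioning of this kind is also used in query lower bounds such as [17].

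**Lemma 1.** Let $y\sim\mathcal N(m,I)$. Consider a query scheme whose answers generate the $\sigma$-field $\mathcal F$ and whose queries span the random subspace $V$. If $m\in V$ for every outcome, then $E[f(y)\mid\mathcal F]=\mathcal A_Vf(y)$.

*Proof:* Let $V_k$ be the span of the first $k$ queries. We claim that, given the first $k$ answers, $\Pi_{V_k}y$ is determined and $\Pi_{V_k^\perp}(y-m)$ is standard Gaussian on $V_k^\perp$. This holds for $k=0$. Given these answers, the next query is a fixed vector. Its answer reveals the component of $y$ along its projection onto $V_k^\perp$, or nothing if that projection is zero. The remaining orthogonal components are independent of this one. The claim follows by induction, and it gives the lemma because $\Pi_{V^\perp}m=0$. ∎

We use two published results. Prékopa's theorem [14] states that marginals of log-concave functions are log-concave. Gross's inequality [15] states that a positive $C^1$ probability density $g$ with respect to $\gamma$ satisfies $\int g\ln g\,d\gamma\le\frac12\int\|\nabla g\|^2g^{-1}d\gamma$.

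**Lemma 2.** Let $W$ be even, convex and $C^2$, with bounded gradient and Hessian. Let $f=e^{-W}/\int e^{-W}d\gamma$. For every subspace $V$, the function $\mathcal A_Vf$ is even and log-concave, and
$$
\mathcal A_Vf\le\mathcal A_Vf(0)\le\exp\int\operatorname{tr}(\Pi_V\nabla^2W)\,f\,d\gamma .
$$

*Proof:* Write $\mathcal A_Vf=e^{-U}$ on $V$. The function $U$ is even, and it is convex by Prékopa's theorem. It is therefore minimal at $0$.

Let $y\sim f\gamma$ and $v=\Pi_Vy$. Then $v$ has density $e^{-U}$ with respect to the standard Gaussian measure on $V$. Differentiating under the integral, as in [16], gives
$$
\Delta U(v)=E[\operatorname{tr}(\Pi_V\nabla^2W)\mid v]-\operatorname{tr}\operatorname{Cov}(\Pi_V\nabla W\mid v)\le E[\operatorname{tr}(\Pi_V\nabla^2W)\mid v].
$$
The gradient and Hessian of $U$ are bounded, so integration by parts gives
$$
E[\Delta U]=E\|\nabla U\|^2+E\langle v,\nabla U\rangle .
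$$
By convexity, $-U(0)\le-U(v)+\langle v,\nabla U(v)\rangle$. Taking expectations and applying Gross's inequality,
$$
-U(0)\le\tfrac12E\|\nabla U\|^2+E\langle v,\nabla U\rangle\le E[\Delta U].\qquad∎
$$

We apply this to a penalty on large peaks of the correlation function. Let $\omega(v)=0$ for $v\le0$, and $\omega(v)=v-2+(v+2)e^{-v}$ for $v>0$, so that $\omega''(v)=ve^{-v}$ there. For $t>0$, put $w_t(\xi)=\omega(a(|\xi|-t))$. This function is even, convex, nonnegative and $C^2$, with bounded derivative and $w_t(0)=0$. Moreover,
$$
w_t''(\xi)\le a^21_{\{|\xi|>t\}},\qquad w_t(\xi)\ge a(\xi-t)_+-2.\tag{13}
$$
For a subspace $H$, let $f_t^H$ be the probability density with respect to $\gamma$ proportional to
$$
\exp\Big(-\sum_{\varphi\in\mathcal G\cap[0,1)}w_t(\xi_\varphi)\Big),\qquad\xi_\varphi=\langle y,\Pi_Hu_\varphi\rangle .
$$
It is bounded and depends only on $\Pi_Hy$.

**Lemma 3.** Let $V\subset H$ and $\varepsilon=Ra^2e^{-t^2/2}\dim V$. Then $0\le\mathcal A_Vf_t^H\le e^\varepsilon$. If also $\Pi_Hu_\varphi\in V$ for some $\varphi\in\mathcal G\cap[0,1)$, then $\mathcal A_Vf_t^H\le e^{\varepsilon-w_t(\xi_\varphi)}$.

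*Proof:* By Lemma 2 on a line, the law of $\xi_\varphi$ under $f_t^H\gamma$ has a density, relative to its law under $\gamma$, that is nonincreasing in $|\xi_\varphi|$. Such a change of density cannot increase the probability of $\{|\xi_\varphi|>t\}$. This probability is therefore at most $2Q(t)\le e^{-t^2/2}$.

By (12), $\sum_\varphi\|\Pi_Vu_\varphi\|^2\le R\dim V$. Together with (13), this bounds the integral in Lemma 2 by $\varepsilon$ and proves the first claim.

For the second claim, the factor $e^{-w_t(\xi_\varphi)}$ depends only on $\Pi_Vy$ and comes out of $\mathcal A_V$. What remains is even and log-concave. It is therefore at most its value at $0$, which is $\mathcal A_Vf_t^H(0)\le e^\varepsilon$. ∎

### B. A signed test between two frequency bands

**Lemma 4.** Assume A1)–A3). For every $\tau\in\Theta$ and every integer $D\ge1$, there is a bounded Borel function $T(y)$ with the following properties. For every $\theta\in\Theta$ and every $D$-query scheme, with $\sigma$-field $\mathcal F$,
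$$
|E_{y|\theta}[T\mid\mathcal F]|\le C\ell\quad\text{a.s.}\tag{14}
$$
If moreover $|\theta-\tau|\ge d$, then
$$
\big\|E_{y|\theta}[T\mid\mathcal F]-1_{\{\theta\ge\tau\}}\big\|_\theta\le C\ell^{5/2}e^{-F(\lambda,\ln D)/2}.\tag{15}
$$

*Proof:*

**Step 1: construction.** Put $G=(D+2)Ra^2\le CD\ell^3$ and $t_0=\sqrt{2\ln G}$. Since $F$ is 1-Lipschitz in its second argument, it suffices to prove (15) with right side $C\ell\,e^{-F(\lambda,\ln G)/2}$. If $t_0\ge a$, this exponent vanishes and $T=0$ works. Assume that $t_0<a$.

Represent the $N$ Fourier frequencies by the multiples of $1/N$ in $((b-1)/2,(b+1)/2]$. Let $H_-$ be the complex span of the corresponding vectors $u_{k/N}$ with $k/N<\tau$. Let $H_+$ be the complex span of the others. These subspaces are orthogonal complements. Write $\Pi_\pm$ for their projectors.

Set $J=\lceil a^2\rceil$. For $0\le k\le J$, define
$$
t_k=t_0+\frac kJ(a-t_0),\qquad f_k^\pm=f_{t_k}^{H_\pm},\qquad\varepsilon_k=Ge^{-t_k^2/2},\qquad A_k=e^{-(a-t_k)^2/2}.
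$$
Also set $f_{J+1}^\pm=1$, $\varepsilon_{J+1}=0$ and $A_{J+1}=1$. The sequence $\varepsilon_k$ decreases from $\varepsilon_0=1$. Since the levels $t_k$ are at most $1/a$ apart, $A_{k+1}\le eA_k$. Define $T$ by the first formula below. The second follows by telescoping:
$$
T=\sum_{k=0}^J(f_{k+1}^+-f_k^+)f_{k+1}^-,\qquad
1-T=f_0^+f_0^-+\sum_{k=0}^J(f_{k+1}^--f_k^-)f_k^+ .\tag{16}
$$

**Step 2: refinement of the scheme.** Fix $\theta$. Replace each query $v$ by the two queries $\Pi_\pm v$, and append $\Pi_\pm u_\theta$ and $\Pi_\pm u_{\varphi_\theta}$. The new $\sigma$-field $\mathcal F'$ contains $\mathcal F$. By Jensen's inequality, it suffices to prove both bounds for $\mathcal F'$.

The new queries span $V=V_-\oplus V_+$, where $V_\pm\subset H_\pm$ and $\dim V_\pm\le D+2$. Write $\bar f=\mathcal A_Vf(y)$. By Lemma 1, this is the conditional expectation of $f$ given $\mathcal F'$ under each of the three means $au_\theta$, $a\Pi_+u_\theta$ and $a\Pi_-u_\theta$.

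The unobserved components in $H_-$ and $H_+$ are independent. Hence $\overline{f_i^+f_k^-}=\bar f_i^+\bar f_k^-$, and $\bar f_k^\pm=\mathcal A_{V_\pm}f_k^\pm$. Thus (16) remains true with a bar on every function. Lemma 3 holds pointwise for every subspace, so it applies to the random subspaces $V_\pm$ and gives
$$
0\le\bar f_k^\pm\le e^{\varepsilon_k}\le e .
$$
Therefore $|\bar T|\le e^2(J+1)$, which proves (14).

**Step 3: the band containing the signal.** Suppose now that $|\theta-\tau|\ge d$. Let $\sigma$ be the sign of $\theta-\tau$. Since $b<1$, all frequencies of $H_{-\sigma}$ are at circular distance at least $d$ from $\theta$. By (11),
$$
\|\Pi_{-\sigma}u_\theta\|^2\le2\sum_{i\ge0}\frac1{4(\ell^3+i)^2}\le\ell^{-3}.\tag{17}
$$
We first work under $P'=\mathcal N(a\Pi_\sigma u_\theta,I)$, with expectation $E'$. The variable $\xi=\langle y,\Pi_\sigma u_{\varphi_\theta}\rangle$ is Gaussian with variance at most 1. Its mean is at least
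$$
a(1-\ell^{-3}-\pi/R)\ge a-1/a .
$$
Put $g_k=e^{1-w_{t_k}(\xi)}$ for $k\le J$, and $g_{J+1}=1$. Lemma 3 gives $\bar f_k^\sigma\le g_k$. By (13), $2w_t(\xi)\ge(a-t)(\xi-t)-2$ for $0<t\le a$. Consequently, for $k\le J$,
$$
E'[g_k^2]\le e^4E'\big[e^{-(a-t_k)(\xi-t_k)}\big]\le e^5A_k .
$$
The final bound also holds for $k=J+1$.

**Step 4: the band containing only noise.** The variable $g_k$ is $\mathcal F'$-measurable and depends only on $\Pi_\sigma y$. Under $P'$, the vector $\Pi_{-\sigma}y$ is standard Gaussian and independent of $\Pi_\sigma y$. Therefore
$$
E'[\bar f_i^{-\sigma}g_k^2]=E'[f_i^{-\sigma}g_k^2]=E'[g_k^2].
$$
Since $(\bar f_i^{-\sigma})^2\le e^{\varepsilon_i}\bar f_i^{-\sigma}$, expanding the square gives
$$
E'\big[(\bar f_i^{-\sigma}-1)^2(\bar f_k^\sigma)^2\big]\le E'\big[(\bar f_i^{-\sigma}-1)^2g_k^2\big]\le(e^{\varepsilon_i}-1)E'[g_k^2]\le C\varepsilon_iA_k .
$$
Use the first formula of (16) if $\sigma=-$, and the second if $\sigma=+$. In either case the $k$-th barred summand has $L^2(P')$ norm at most $C\sqrt{\varepsilon_kA_k}$. The extra term $\bar f_0^+\bar f_0^-$ has norm at most $C\sqrt{A_0}=C\sqrt{\varepsilon_0A_0}$. Finally,
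$$
\max_{k\le J}\varepsilon_kA_k\le\max_{t_0\le t\le a}Ge^{-t^2/2-(a-t)^2/2}=e^{-F(\lambda,\ln G)},
$$
the maximum being attained at $t=\max\{t_0,a/2\}$. Hence $Z=(\bar T-1_{\{\theta\ge\tau\}})^2$ satisfies
$$
E'[Z]\le C\ell^2e^{-F(\lambda,\ln G)}.
$$

**Step 5: return to the true mean.** Let $m=a\Pi_{-\sigma}u_\theta$. By (17), $\|m\|^2\le C\ell^{-2}$. Under $P_\theta$, the variable $\ln(dP_\theta/dP')$ is $\mathcal N(\|m\|^2/2,\|m\|^2)$. It exceeds 1 with probability at most $e^{-\ell^2/C}\le e^{-\lambda}$. Since $Z\le C\ell^2$,
$$
E_{y|\theta}[Z]\le e\,E'[Z]+C\ell^2e^{-\lambda}.
$$
As $F\le\lambda/2$, this proves (15). ∎

### C. Proof of Proposition 1

**Step 1: local estimators.** Let $\tau_i=2id$ for $0\le i\le i_{\max}=\lfloor b/(2d)\rfloor$. Let $\mathcal G_i=\mathcal G\cap[\tau_i-4d,\tau_i+4d]$, a set of at most $C\ell^5$ points. Let $\hat\theta_i$ be the smallest maximizer of $\langle y,u_\varphi\rangle$ over $\varphi\in\mathcal G_i$. Put $d_0=\ell^{-1/4}/N$. We claim that, whenever $|\theta-\tau_i|\le3d$,
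$$
P_\theta(|\hat\theta_i-\theta|>d_0)\le e^{-\sqrt\ell/C},\qquad\|\hat\theta_i-\theta\|_\theta\le\frac{1+o(1)}{\sqrt c}.\tag{18}
$$

Take $\varphi\in\mathcal G_i$ with $|\varphi-\theta|>d_0$. Put $\delta=\|u_\varphi-u_\theta\|$ and $\delta_0=\|u_{\varphi_\theta}-u_\theta\|$. By (11), $\delta\ge\ell^{-1/4}$, whereas $\delta_0\le\pi/R$. The probability that $\langle y,u_\varphi\rangle\ge\langle y,u_{\varphi_\theta}\rangle$ is
$$
Q\left(\frac{a(\delta^2-\delta_0^2)}{2\|u_\varphi-u_{\varphi_\theta}\|}\right)\le Q\left(\frac{a(\delta-\delta_0)}2\right)\le e^{-\sqrt\ell/C}.
$$
Since $\varphi_\theta\in\mathcal G_i$, a union bound proves the first part of (18).

If $|\hat\theta_i-\theta|\le d_0$, both grid neighbours of $\hat\theta_i$ belong to $\mathcal G_i$. The function $\varphi\mapsto\langle y,u_\varphi\rangle$ then has a stationary point $\varphi^*$ within $1/(NR)$ of $\hat\theta_i$. At that point, $|\varphi^*-\theta|\le2d_0$ and $a\,r'(\varphi^*-\theta)=-\langle z,u'_{\varphi^*}\rangle$. Hence
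$$
|\hat\theta_i-\theta|\le\frac1{NR}+\frac{1+o(1)}{a\|u'\|^2}\left(|\langle z,u'_\theta\rangle|+\int_{\theta-2d_0}^{\theta+2d_0}|\langle z,u''_\varphi\rangle|\,d\varphi\right).
$$
The expression in parentheses has $L^2$ norm at most $\|u'\|+4d_0\|u''\|=(1+o(1))\|u'\|$. Also $1/(NR)=o(c^{-1/2})$. The complementary event contributes at most $7d\,e^{-\sqrt\ell/C}=o(c^{-1/2})$ to the norm. This proves (18).

**Step 2: assembly.** Let $\Delta_i=\hat\theta_i-\hat\theta_{i-1}$. Then $|\Delta_i|\le10d$, and $\Delta_i$ is determined by at most $D_0=\lceil10dNR\rceil+1$ fixed queries. Let $T_i$ be the function of Lemma 4 for $\tau=\tau_i$ and $D=K+D_0\le CK\ell^5$. Define the bounded function
$$
\hat\theta(y)=\hat\theta_0+\sum_{i=1}^{i_{\max}}T_i\Delta_i .
$$
It depends neither on $\theta$ nor on any query scheme. With $i(\theta)=\lfloor\theta/(2d)\rfloor$, telescoping gives
$$
\hat\theta-\theta=(\hat\theta_{i(\theta)}-\theta)+\sum_{i=1}^{i_{\max}}(T_i-1_{\{\theta\ge\tau_i\}})\Delta_i .\tag{19}
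$$

Fix $\theta$ and a $K$-query scheme with $\sigma$-field $\mathcal F$. Let $\mathcal F_i$ be obtained by appending the queries that determine $\Delta_i$. After conditioning on $\mathcal F$, the $i$-th summand of (19) has norm at most
$$
\big\|\Delta_i\big(E_{y|\theta}[T_i\mid\mathcal F_i]-1_{\{\theta\ge\tau_i\}}\big)\big\|_\theta .
$$
By (15), the indices with $|\theta-\tau_i|\ge d$ contribute in total at most
$$
10d\,i_{\max}\,C\ell^{5/2}e^{-F(\lambda,\ln D)/2}\le C\ell^5e^{-F(\lambda,\ln K)/2}.
$$

At most one index has $|\theta-\tau_i|<d$. For that index, (18) applies to both $\hat\theta_i$ and $\hat\theta_{i-1}$. If both are within $d_0$ of $\theta$, each is the smallest maximizer over $\mathcal G\cap[\theta-d_0,\theta+d_0]$, so $\Delta_i=0$. By (14), this index contributes at most $C\ell d\,e^{-\sqrt\ell/C}=o(c^{-1/2})$.

The first term of (19) is controlled by (18). Altogether, uniformly in $\theta$ and in the scheme,
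$$
\big\|E_{y|\theta}[\hat\theta-\theta\mid\mathcal F]\big\|_\theta\le\mathcal R,\qquad
\mathcal R=\frac{1+o(1)}{\sqrt c}+C\ell^5e^{-F(\lambda,\ln K)/2}.\tag{20}
$$

**Step 3: conclusion.** Let $\psi$ be admissible with cost at most $K$. For each $\theta$, apply (20) to a scheme that determines $\psi(\cdot,\theta)$. This gives
$$
\big|E_{y|\theta}[(\hat\theta-\theta)\psi]\big|\le\mathcal R\,\|\psi(\cdot,\theta)\|_\theta .
$$
Admissibility gives $E[\hat\theta\psi]=0$. Averaging over $\theta$ therefore yields $|E[\theta\psi]|\le\mathcal R\,E[\psi^2]^{1/2}$, which is (5). ∎

### D. Proof of Proposition 2

**Step 1: proof of (7).** Substitute (6) into (3) and use $\sum_{k<M}(\theta_k-\bar\theta)p(y|\theta_k)=0$. This gives
$$
\psi_q^h=(\theta-\bar\theta)1_{[0,Mh)}(\theta).
$$
For each $\theta$, this bounded function depends on $M-1=K$ likelihood ratios. The variable $\bar\theta$ is the conditional mean of $\theta$ given $y$, $\theta_0$ and the event $\{\theta<Mh\}$. Hence $\psi_q^h$ is admissible and $B(\psi_q^h)=E[(\psi_q^h)^2]$.

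Since $h$ is a positive multiple of $1/N$ and $Mh<1$, the vectors $u_{\theta_i}$ are orthonormal. Let $\pi_i$ be their posterior probabilities under the same conditioning. By symmetry, for $i\ne k$,
$$
E[\pi_i\pi_k]=\frac{E[1-\sum_l\pi_l^2]}{M(M-1)}\ge\frac{E[1-\max_l\pi_l]}{M(M-1)}=\frac{P_e(M)}{M(M-1)}.
$$
Using $\sum_{i,k}(i-k)^2=M^2(M^2-1)/6$ and $Mh\ge b/2$, we obtain
$$
B(\psi_q^h)=\frac{Mh}b\cdot\frac{h^2}2\sum_{i,k}(i-k)^2E[\pi_i\pi_k]\ge\frac{(Mh)^3}{12b}P_e(M)\ge\frac{b^2}{96}P_e(M).
$$

**Step 2: the outlier term of (8).** The optimal detector errs if the true correlation is below $t$ and some other correlation is above $t$. Thus
$$
P_e(K+1)\ge Q(a-t)\big(1-(1-Q(t))^K\big)\ge\tfrac12Q(a-t)\min\{1,KQ(t)\}.
$$
Choose $t=\min\{a,\max\{a/2,\sqrt{2\ln K}\}\}$, and use $Q(v)\ge e^{-v^2/2}/(C(1+v))$ for $v\ge0$. In each of the three cases of (1), this gives
$$
P_e(K+1)\ge\frac{e^{-F(\lambda,\ln K)}}{C\ell}.
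$$
If $K+1>bN$, use instead $K_0=\lfloor bN\rfloor-1$. Since $K/C\le K_0\le K$, the Lipschitz property of $F$ shows that only the constant changes.

**Step 3: the local term of (8).** For $q=1$ and $0<h<b/2$, the function (3) has cost at most 1, and
$$
B(\psi_1^h)=\frac{h^2(1-h/b)^2}{(1-h/b)(e^{\mu(h)}-1)+2h/b}.
$$
Take $h=c^{-3/4}$. Then $\mu(h)\le ch^2\to0$ and $h=o(ch^2)$. The bound is therefore at least $(1-o(1))/c$. ∎

### E. Proof of Propositions 3 and 4

**Step 1: an exact formula.** Let $\tilde q=q\,1_{\Theta\cap(\Theta+h)}$. If $\tilde q=0$ almost everywhere, the bound is zero and we set $\eta_q(h)=0$. Otherwise put
$$
\eta_q(h)=\frac{(\int\tilde q)^2}{b\int\tilde q^2},\qquad
\chi=\frac{\int\tilde q(\theta)\tilde q(\theta+h)\,d\theta}{\int\tilde q^2}.
$$
The Cauchy-Schwarz inequality gives $\eta_q(h)\le1-|h|/b$ and $|\chi|\le1$. Also $\chi=0$ when $|h|\ge b/2$. The Gaussian identities $E_{y|\theta}[L_\pm^v]=e^{v(v-1)\mu(h)/2}$ and $E_{y|\theta}[L_+^sL_-^{1-s}]=e^{-s(1-s)\mu(2h)/2}$ give, as in [1, Sec. V],
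$$
\mathrm{WWB}_q^{h,s}=\frac{h^2\eta_q(h)}{e^{s^2\mu(h)}+e^{(1-s)^2\mu(h)}-2\chi e^Y},\qquad
Y=s(1-s)\Big(\mu(h)-\frac{\mu(2h)}2\Big).\tag{21}
$$
Let $X=(\frac12-s(1-s))\mu(h)$. The first two terms of the denominator sum to at least $2e^X$. Since $\mu(2h)\le4\mu(h)$ and $s(1-s)\le1/4$,
$$
X\ge\mu(h)/4\ge|Y|,\qquad X-Y\ge\mu(2h)/8 .
$$
In particular $X+Y\ge0$, so $e^X-e^Y\ge X-Y$. The denominator of (21) is therefore at least
$$
\max\big\{\mu(2h)/4,\ 2e^{\mu(h)/4}(1-e^{-\mu(2h)/8})\big\}.\tag{22}
$$

**Step 2: three ranges of shifts.** The following estimates are uniform in $q$ and $s$.

- If $N|h|\le\ell^{-1/4}$, then $\mu(2h)/4\sim ch^2$. By (22), the bound is at most $(1+o(1))/c$.
- If $\ell^{-1/4}\le N|h|\le\ell^2$, then (11) gives $\mu(h),\mu(2h)\ge\sqrt\ell/C$. By (22), the bound is at most $C\ell^4N^{-2}e^{-\sqrt\ell/C}=o(1/c)$.
- If $N|h|\ge\ell^2$, then (11) and $b<1$ give $\mu(h)=4\lambda+o(1)$. Either $\chi=0$, or $|2h|<b$ and $X-Y\ge\lambda/2-o(1)$. In both cases
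$$
\mathrm{WWB}_q^{h,s}=(1+o(1))\frac{h^2\eta_q(h)}{e^{4s^2\lambda}+e^{4(1-s)^2\lambda}}.\tag{23}
$$

The denominator of (23) has its minimum $2e^\lambda$ at $s=1/2$, and it equals $e^{4\lambda}+1$ at $s=1$. Moreover,
$$
\Gamma_q:=\sup_hh^2\eta_q(h)\le\max_hh^2(1-|h|/b)=\frac{4b^2}{27},
$$
with equality for $q=1$ and $h=2b/3$. This proves the upper bounds of Proposition 3 and shows that $q=1$ attains their exponential terms. By Step 3 of Appendix D, $\mathrm{BZB}\ge(1-o(1))/c$. Finally $\mathrm{WWB}\ge\mathrm{BZB}$, because (21) is continuous at $s=1$. Proposition 3 follows. ∎

**Step 3: the counterexample.** A bump of width $w$ is $C^1$ and vanishes at the endpoints of $\Theta$. It satisfies $\int q=w/2$, $\int q^2=3w/8$ and $\int(q')^2=\pi^2/(2w)$. Its limiting form [1, Sec. V-B] is
$$
\mathrm{BMZB}_q=\frac{E[q]^2}{E[(q')^2]+cE[q^2]}=\frac{2w^3}{b(4\pi^2+3cw^2)}.
$$
This is positive and strictly increasing in $w$. The widths of $q_A$ and $q_B$ are $b/8$ and $b/10$, which proves the first claim of Proposition 4.

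We have $\eta_{q_A}(h)\le1/8$ for every $h$, and $\eta_{q_A}(h)=0$ for $|h|\ge9b/16$. Also $\eta_{q_B}(9b/10)=1/15$. Hence
$$
0<\Gamma_{q_A}\le\frac{81b^2}{2048},\qquad\Gamma_{q_B}\ge\frac{81b^2}{1500}.
$$
If $\lambda=\beta\ell$ with $0<\beta<2$, then $1/c=o(e^{-\lambda})$. Step 2 gives $\mathrm{WWB}_q\sim\Gamma_qN^{-\beta}/2$ for each of these two fixed weights. Likewise $\mathrm{BZB}_q\sim\Gamma_qN^{-4\beta}$ if $0<\beta<1/2$. Since $2048/1500>4/3$, Proposition 4 follows. ∎
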